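# Cascades of Strictly Local Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines what ordered sequences of Input and Output Strictly Local (ISL and OSL) functions compute when they may neither introduce new symbols nor lengthen the string. Fix an alphabet of $q\ge5$ symbols and a window $k\ge2$, and suppose that some string shorter than $k$ never occurs in the inputs. We prove that the resulting maps are exactly the length-preserving regular functions whose simple groups divide the symmetric group on $q^{k-1}$ points. The condition is decidable. In particular, one symbol that is absent from underlying forms lets rules that inspect only adjacent segments compute every length-preserving first-order map, including long-distance ones. When epenthesis and deletion are allowed, the same groups characterize the closure under composition, with no condition on the inputs.

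## 1 Introduction

Chandlee, Eyraud and Heinz (2015) developed the OSL functions as a step towards a restrictive theory of phonological locality. They argued that such a theory needs both ISL and OSL functions, and that OSL functions are needed in both directions. Their results concern single processes. A grammar, however, contains many processes, which are traditionally combined by ordering. This paper asks what the theory then predicts.

The question is trivial if intermediate forms may contain arbitrary symbols, since an OSL function can write the state of any transducer into its output. We therefore consider the strictest setting. The alphabet and window are fixed, and every rule preserves length.

We give an exact answer, assuming only that the inputs have one short gap, such as an allophone that is never underlying. Apart from regularity, the only restriction that survives composition is a bound on the simple groups involved in the map. A map that involves no groups is computable with a window of two, given one allophone, however distant its triggers are from its targets. Thus Strict Locality sharply restricts individual processes but imposes no locality on grammars.

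Section 2 discusses earlier work, and section 3 fixes notation. Section 4 states the characterization, whose two directions are proved in sections 5 and 6. Section 7 gives the phonological consequences, section 8 lists open questions, and section 9 concludes.

## 2 Background and related work

Ordered rewrite rules define regular relations (Johnson, 1972; Kaplan and Kay, 1994). Conversely, regular functions decompose into simple parts. Elgot and Mezei (1965) reduce them to two deterministic passes, and Krohn and Rhodes (1965) reduce each pass to flip-flops and simple groups. Both decompositions annotate every position, using an alphabet that grows with the function.

Heinz and Lai (2013) proposed to exclude such annotation by prohibiting new symbols and lengthening. Lamont, O'Hara and Smith (2019) showed that two passes restricted in this way miss some regular functions. They also used substrings over the original alphabet as markup, an idea that we apply systematically. Our passes are much weaker than theirs, since each is Strictly Local with a fixed window, but we allow any finite number of them.

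The closest algebraic results are due to Lambert and Heinz. They characterized the total ISL functions in terms of definite semigroups (2023), and showed that the OSL functions have no corresponding characterization (2024). Our theorem shows that an algebraic characterization reappears once the classes are combined and closed under composition.

The proof also borrows from reversible computation. Conjoining conditions by a commutator goes back to Maurer and Rhodes (1965) and Barrington (1989). Lemma 4 is a version of known generation results for reversible gates (see Boykett, Kari and Salo, 2017). Salo (2022) studies gates applied at regularly spaced positions and their commutators with cellular automata. There the spacing is given, whereas here the rules must create it.

## 3 Preliminaries

Throughout, $\Delta=\{0,\dots,q-1\}$ with $q\ge5$, and letters are added modulo $q$. The empty string is $\lambda$. For a string $x$, we write $x_i$ for its $i$th letter, and $x_{<i}$ and $x_{>i}$ for what precedes and follows it. $\mathtt{Suff}^n(x)$ is the suffix of length $n$, or $x$ itself if $x$ is shorter. $\mathtt{Avoid}(v)$ is the set of strings without the substring $v$. Functions are total unless a domain is specified, and *subsequential* means left-to-right subsequential.

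Let $f^p(x)$ be the longest common prefix of $f(x\Delta^*)$, and let $\mathtt{tails}_f(x)=\{(y,z)\mid f(xy)=f^p(x)z\}$.

**Definition 1** (Chandlee et al., 2014; 2015). A subsequential function $f$ is *$k$-ISL* if $\mathtt{Suff}^{k-1}(x)$ determines $\mathtt{tails}_f(x)$. It is *left $k$-OSL* if $\mathtt{Suff}^{k-1}(f^p(x))$ determines $\mathtt{tails}_f(x)$. The *right $k$-OSL* functions are the mirror images of the left ones.

Those papers show that a $k$-ISL or left $k$-OSL function has a subsequential transducer whose state is the suffix named in its definition. The next remark follows directly from the definition.

**Remark 1.** A length-preserving function $x\mapsto y$ is

1. $k$-ISL if $\mathtt{Suff}^{k-1}(x_{<i})$ and $x_i$ determine $y_i$;
2. left $k$-OSL if $\mathtt{Suff}^{k-1}(y_{<i})$ and $x_i$ determine $y_i$;
3. 2-ISL if $x_i$ and the next letter, or its absence, determine $y_i$;
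4. $k$-ISL if it fixes every string of length at least $k-1$.

**Remark 2.** If a subsequential transducer computes a length-preserving $f$ and its final outputs have length at most $d$, then $f(x)_i$ does not depend on the input beyond position $i+d$.

**Definition 2.** A finite monoid $M$ *computes* $f:\Sigma^*\to\Gamma^*$ if there are a morphism $\mu:\Sigma^*\to M$ and a map $\varphi:M\times\Sigma\times M\to\Gamma^*$ such that, for all nonempty $x$,
$$f(x)=\prod_{i=1}^{|x|}\varphi\big(\mu(x_{<i}),x_i,\mu(x_{>i})\big).$$
It does so *letter by letter* if $f(\lambda)=\lambda$ and every value of $\varphi$ is a letter.

This is the bimachine description of the regular (also called rational) functions. Every length-preserving regular function is computed letter by letter by some finite monoid (Eilenberg, 1974).

For length-preserving $f$, write $u\equiv u'$ if, for all $y$ and $z$, the strings $f(yuz)$ and $f(yu'z)$ have the same first $|y|$ letters and the same last $|z|$ letters. This is a congruence, and its quotient is the *syntactic monoid* $M(f)$. When finite, $M(f)$ computes $f$ letter by letter. It also *divides* (is a quotient of a subsemigroup of) every monoid that does so, because $\mu(u)=\mu(u')$ implies $u\equiv u'$.

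A finite monoid is *aperiodic* if no nontrivial group divides it. We call $f$ aperiodic if $M(f)$ is. These are the functions whose output letters are first-order definable from the input using precedence (McNaughton and Papert, 1971).

A *flip-flop* is a two-state automaton whose transformations are the identity and the two constant maps.

**Theorem 1** (Krohn and Rhodes, 1965). *For every finite monoid $M$ there are automata $\mathcal A_1,\dots,\mathcal A_r$, reading a sequence of elements of $M$ in parallel, such that:*

1. *the transformation applied to $\mathcal A_i$ at each step is determined by the element read and the states of $\mathcal A_1,\dots,\mathcal A_{i-1}$ before that step;*
2. *each $\mathcal A_i$ is a flip-flop, or a simple group dividing $M$ and acting on itself by right multiplication;*
3. *the tuple of states determines the product of the elements read so far.*

We write $\mathrm{Sym}(X)$ and $\mathrm{Alt}(X)$ for the groups of all permutations and all even permutations of $X$, fixing everything outside $X$. The symmetric group on $N$ points is $S_N$. Recall that $\mathrm{Alt}(X)$ is simple when $X$ has at least five elements. We also use the following standard fact.

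**Remark 3.** If finite sets $X$ and $Y$ intersect and each has at least three elements, then $\mathrm{Alt}(X)$ and $\mathrm{Alt}(Y)$ generate $\mathrm{Alt}(X\cup Y)$.

## 4 Strictly Local cascades

We now define the grammars and the class of monoids that will describe them.

**Definition 3.** A *$k$-rule* is a length-preserving function $\Delta^*\to\Delta^*$ that is $k$-ISL, left $k$-OSL or right $k$-OSL. A *$k$-cascade* is a finite composition of $k$-rules. A *left* $k$-cascade uses only ISL and left OSL rules.

**Definition 4.** $\mathbf V_N$ is the class of finite monoids $M$ such that every simple group dividing $M$ divides $S_N$.

This class contains the aperiodic monoids and is closed under division and finite products. It contains the cyclic group of prime order $p$ iff $p\le N$.

**Theorem 2** (Characterization). *Let $k\ge2$ and $N=q^{k-1}$, and let $f:\Delta^*\to\Delta^*$ preserve length.*

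1. *If $f$ is a $k$-cascade, then $M(f)\in\mathbf V_N$.*
2. *If $M(f)\in\mathbf V_N$ and $0<|v|<k$, then some $k$-cascade agrees with $f$ on $\mathtt{Avoid}(v)$. If $f$ is also subsequential, then some left $k$-cascade does.*

We call $v$ the *gap*. It restricts only the inputs, and may occur in intermediate forms and outputs. From now on, $j=k-1$ and $N=q^j$.

## 5 The groups of a cascade

We first bound the groups of a single function and then show that composition creates no new simple groups.

**Lemma 1.** *Every $k$-ISL, left $k$-OSL or right $k$-OSL function $f:\Delta^*\to\Delta^*$ is computed by a monoid in $\mathbf V_N$, and letter by letter if $f$ preserves length.*

*Proof.* By symmetry we may ignore right OSL functions. A subsequential function is computed by the transition monoid of its transducer, with a new identity adjoined to recognize $\lambda$.

In the ISL transducer, every string of length at least $j$ acts as a constant, so this monoid is aperiodic. In the OSL transducer, no transition shortens the state, and a state shorter than $j$ changes only by growing. A subgroup of the transition monoid acts faithfully by permutations on the image of its identity. It must fix the short states there, so it embeds in $S_N$.

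Now suppose $f$ preserves length. After reading $x$, its transducer has written at most $|x|$ letters. In the OSL case, a transition writing $\lambda$ would be a loop, giving $f(xa)=f(x)$ for some $x$ and $a$. So every transition on a letter writes exactly one letter, as required.

In the ISL case, $f(x)_i$ is written only after $x_{<i}$ has been read, so it depends on that prefix only through its last $j$ letters. By Remark 2, it is determined by a bounded window around $i$. Thus $f$ is computed letter by letter by the aperiodic monoid that records prefixes and suffixes of a bounded length. □

The next lemma is the usual block product argument (see Straubing, 1994). Its alphabets are arbitrary.

**Lemma 2.** *If $f$ and $g$ are computed by monoids in $\mathbf V_N$, then so is $g\circ f$. The same holds for computation letter by letter.*

*Proof.* Let $(M,\mu,\varphi)$ compute $f$ and $(M',\nu,\psi)$ compute $g$. We may assume that only $\lambda$ maps to the identity of either monoid. For a string $u$ and $s,t\in M$, put
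$$F_u(s,t)=\nu\Big(\prod_i\varphi\big(s\mu(u_{<i}),u_i,\mu(u_{>i})t\big)\Big).$$
Then $\theta(u)=(\mu(u),F_u)$ is a morphism into the finite monoid with product
$$(e,F)(e',F')=\big(ee',\ (s,t)\mapsto F(s,e't)\,F'(se,t)\big).$$

The values $\theta(x_{<i})$, $x_i$ and $\theta(x_{>i})$ determine the part of $f(x)$ produced at $i$ and the $\nu$-images of everything on either side. They therefore determine the output of $g$ on that part. They also detect whether $f(x)=\lambda$, in which case we write $g(\lambda)$ at the first position. So this monoid computes $g\circ f$, letter by letter if the two given computations are.

Let $G$ be a subgroup with identity $(e,E)$, and let $H$ be the kernel of its projection to $M$. Sending $(e,F)\in H$ to the map $(s,t)\mapsto F(se,et)$ is a homomorphism into a direct power of $M'$. It is injective, because multiplying by $(e,E)$ on both sides gives
$$F(s,t)=E(s,et)\,F(se,et)\,E(se,t).$$
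A simple group dividing $G$ divides $G/H$ or $H$. It therefore divides $M$ or $M'$. □

Part 1 of Theorem 2 follows from these two lemmas.

## 6 Constructing cascades

The construction cuts the input into long blocks. Because of the gap, few of the possible blocks occur, so a block can be recoded to hold its original contents together with some automaton states.

There are two obstacles. A rule cannot see a whole block, or even tell where one begins. Also, a state must be carried across a block without destroying the contents. We address these in turn.

### 6.1 Permuting blocks

Let $\mathcal G$ be the group of bijections $g$ of $\Delta^*$ such that $g$ and $g^{-1}$ are left 2-cascades. Fix a prime $p$ dividing $q$, and let $m>1$ be any power of $p$. For $\alpha\in\mathrm{Sym}(\Delta)$ and a set $P$ of positions, let $\alpha_P$ apply $\alpha$ at the positions in $P$ and leave the others unchanged.

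**Lemma 3.** *If $P=\{a,a+m,a+2m,\dots\}$ with $a\ge1$, then $\alpha_P\in\mathcal G$ for every $\alpha\in\mathrm{Alt}(\Delta)$.*

*Proof.* Identify a string of length $n$ with $\sum_i x_iX^{i-1}$ in $\mathbb Z_q[X]/(X^n)$. Multiplication by $1-X$ is the 2-ISL rule $y_i=x_i-x_{i-1}$. Its inverse is the left 2-OSL rule $y_i=y_{i-1}+x_i$. Here $x_0=y_0=0$.

Let $H$ be the set of power series $h$ over $\mathbb Z_p$ for which $x\mapsto x+(q/p)h$ belongs to $\mathcal G$. It is an additive group. It contains $1$, since adding a constant to the first letter is 2-ISL. Conjugation by the two rules above shows that $H$ is closed under multiplication by $(1-X)^{\pm1}$, and hence by $X$. It therefore contains
$$X^{a-1}(1-X)^{-m}=X^{a-1}/(1-X^m).$$

So $\alpha_P\in\mathcal G$ when $\alpha$ is addition of $q/p$. The permutations $\alpha$ with this property form a subgroup of $\mathrm{Sym}(\Delta)$. It is normal, since we may conjugate by a permutation applied at every position. Being nontrivial, it contains $\mathrm{Alt}(\Delta)$. □

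A *gate* on $\Delta^\ell$ applies an even permutation of $\Delta$ at one position, either unconditionally or when a specified adjacent position holds a specified letter.

**Lemma 4.** *The gates on $\Delta^\ell$ generate $\mathrm{Alt}(\Delta^\ell)$.*

*Proof.* Every gate is even, and the case $\ell=1$ is immediate. For $\ell=2$, the gates include the even permutations of each row and each column of $\Delta^2$, so Remark 3 applies.

Let $\ell\ge3$. By induction we have the group of all even permutations of the first $\ell-1$ letters, and likewise of the last $\ell-1$. Choose noncommuting $\alpha,\beta\in\mathrm{Alt}(\Delta)$. The first group can apply $\alpha$ at position 2 when its other positions hold 0. The second can do the same with $\beta$.

Their commutator is nontrivial and moves only strings in $0\Delta0^{\ell-2}$. By simplicity, its conjugates under the two groups generate $\mathrm{Alt}(\Delta^{\ell-1}0)$ and $\mathrm{Alt}(0\Delta^{\ell-1})$, respectively. Conjugating by gates at the last position gives $\mathrm{Alt}(\Delta^{\ell-1}b)$ for every letter $b$. Remark 3 finishes the proof. □

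Call a string *short* if its length is less than $m$, and *long* otherwise. A nonempty short string is a single *block*. A long string is cut from the left into blocks of length $m$, with any remainder joined to the last block.

**Lemma 5.** *Choose $\pi_\ell\in\mathrm{Alt}(\Delta^\ell)$ for each $1\le\ell<2m$. The map applying $\pi_\ell$ to every block of length $\ell$ belongs to $\mathcal G$.*

*Proof.* We first make Lemma 3 conditional on a neighbor. Fix a letter $b$, and choose noncommuting even permutations $\alpha,\beta$ that fix $b$. These exist because $q\ge5$. Let $C$ apply $\alpha$ at every position whose left neighbor is $b$. Both $C$ and its inverse are 2-ISL.

Neither $C$ nor $\beta_P$ changes which positions hold $b$. Their commutator therefore applies $[\alpha,\beta]$ at exactly the positions of $P$ whose left neighbor is $b$. No two positions of $P$ are adjacent, so conjugating by maps $\gamma_P$ leaves this condition intact. By simplicity, we can replace $[\alpha,\beta]$ with any even permutation. The same argument works for right neighbors.

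Next, skip a fixed number of initial letters and cut the rest of the string into *pieces* of length $m$, the last possibly shorter. We can now apply any gate on $\Delta^m$ to all pieces at once. On a shorter piece it acts as the same gate if the positions it mentions exist, and trivially otherwise.

These maps generate a subgroup of $\prod_{\ell=1}^m\mathrm{Alt}(\Delta^\ell)$, which projects onto every factor by Lemma 4. The factors are pairwise nonisomorphic simple groups, so the subgroup is the whole product by the Jordan–Hölder theorem. Hence we can choose an even permutation independently for each length of piece.

Apply $\pi_1,\dots,\pi_m$ in this way, skipping no letters. This treats every block correctly except a last block of length $m+r$ with $0<r<m$. That block still needs the even permutation $\pi_{m+r}\circ(\pi_m\times\pi_r)^{-1}$.

Now use pieces of length $pm$, skipping $0,m,\dots,(p-1)m$ letters in turn. Each time, apply the correction only to pieces of length strictly between $m$ and $2m$. Such a piece is always the last block, and a last block needing correction is such a piece exactly once. □

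### 6.2 Two combinatorial lemmas

Extending $v$ only enlarges $\mathtt{Avoid}(v)$, so we assume $|v|=j$ and put $D=\mathtt{Avoid}(v)$. Call a string $y$ *good* if $0y$ avoids both $0^j1$ and $(q-1)^j0$. Let $A_n$ and $B_n$ count the strings of length $n$ that are in $D$ and that are good, respectively.

**Lemma 6.** *We have $B_n\ge A_n$ for all $n$, and $B_{n-r}/A_n\to\infty$ for every fixed $r$.*

*Proof.* Both counts equal $q^n$ for $n<j$, and both equal $q^j-1$ for $n=j$. Let $n\ge j$.

Append $j$ letters to a good string $y$ of length $n-j$. A forbidden substring ending at the $i$th new letter covers the last letter of $0y$. That letter determines which forbidden substring it is, and hence determines the first $i$ new letters. So at most $\sum_{i=1}^jq^{j-i}\le q^j/4$ extensions fail, and $B_n\ge\frac34q^jB_{n-j}$.

A string of length $n+1$ that first fails at its last letter consists of a good string of length $n-j$ followed by a forbidden substring. Thus
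$$B_{n+1}\ge qB_n-2B_{n-j}\ge\big(q-\tfrac83q^{-j}\big)B_n .$$

Now consider the $qA_{n-j}$ strings $ubv$ with $u\in D$, $|u|=n-j$ and $b\in\Delta$. Any nonfinal occurrence of $v$ covers $b$. If it does so with its $i$th letter, then it determines $b$ and the last $i-1$ letters of $u$. Since $A_{r+1}\ge(q-1)A_r$ for all $r$, this happens for at most $A_{n-j}(q-1)^{1-i}$ of the strings.

Summing over $i$ excludes at most $\frac43A_{n-j}$ strings. At least $\frac{11}3A_{n-j}$ therefore contain $v$ only as a suffix, and
$$A_{n+1}\le qA_n-\tfrac{11}3A_{n-j}\le\big(q-\tfrac{11}3q^{-j}\big)A_n .$$
Both claims follow, using $B_{n-r}\ge q^{-r}B_n$. □

The next lemma supplies an OSL transducer that loses no information and can permute its states arbitrarily. Put $Q=\Delta^j$.

**Lemma 7.** *There are $F:Q\times\Delta\to\Delta$ and $c\in\mathbb N$ with the following properties, where a letter $a$ acts on $Q$ by $s\mapsto s_2\cdots s_jF(s,a)$.*

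1. *For each $s$, the map $a\mapsto F(s,a)$ is a bijection.*
2. *Each letter acts as a permutation of $Q$.*
3. *Every permutation of $Q$ is induced by a string of length exactly $c$.*

*Proof.* Let $\sigma(b)=b+1$ and $\rho=\sigma^3\circ(0\ 1)$. Since $\rho(b)-b\in\{2,3,4\}$, the identity, $\sigma$ and $\rho$ are the rows of a Latin rectangle. Every Latin rectangle extends to a Latin square (Hall, 1945).

The rows $\sigma$ and $\rho$ generate $\mathrm{Sym}(\Delta)$, so one of them is odd. Number the rows of the square $L_0,\dots,L_{q-1}$ so that $L_0$ is the identity and $L_2$ is odd. Define
$$F(s,a)=\begin{cases}L_a(s_1)&\text{if }s_2\cdots s_j=0^{j-1},\\ s_1+a&\text{otherwise.}\end{cases}$$
Properties 1 and 2 are immediate.

The letter 0 rotates the state. Hence $0^{i-1}a0^{j-i}$ changes only the $i$th letter of the state, applying $L_a$ if the other letters are all 0 and adding $a$ otherwise. Let $G$ be the group generated by these permutations.

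The generators with $i=1$ generate all permutations on $\Delta0^{j-1}$ and commute outside it. Taking commutators gives $\mathrm{Alt}(\Delta0^{j-1})\subseteq G$. The generators with $i>1$ act as translations on states whose first letter is nonzero. Conjugation therefore gives $\mathrm{Alt}((\Delta\setminus\{0\})r)\subseteq G$ for every $r\in\Delta^{j-1}$.

For $r\ne0^{j-1}$, translating the first letter and using Remark 3 gives $\mathrm{Alt}(\Delta r)\subseteq G$. The same argument applies in every coordinate, so $\mathrm{Alt}(Q)\subseteq G$ by Remark 3.

Finally, $20^{j-1}$ induces an odd permutation, since $L_2$ is odd and $\sigma^2$ is even. Thus $G=\mathrm{Sym}(Q)$, and every permutation is induced by a string whose length is a multiple of $j$. Padding with copies of $0^j$ makes these lengths equal. □

### 6.3 Rewriting blocks

Let $K\ge1$ be a constant, to be chosen in section 6.5. By Lemma 6, we can take $m\ge c+k+3$ to be a power of $p$ so large that
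$$B_{\ell-c-k-3}\ge KA_\ell\qquad\text{for all }\ell\ge m.\tag{$*$}$$
Note that $B_n$ is nondecreasing, since appending 2 preserves goodness.

A family of sets $C_\ell\subseteq\Delta^\ell$, for $j\le\ell<2m$, is *small* if $C_\ell$ has at most $A_\ell$ elements when $\ell<m$, and at most $KA_\ell$ when $\ell\ge m$.

**Lemma 8.** *Let $(C_\ell)$ be small, and let $h_\ell:C_\ell\to\Delta^\ell$ be arbitrary maps. Some left $k$-cascade applies these maps blockwise to every string whose blocks all lie in the family, and fixes the strings shorter than $j$.*

*Proof.* Let $E$ be the $k$-ISL rule that changes $x_i=1$ to 2 when $0x_{<i}$ ends in $0^j$. It fixes the strings shorter than $j$.

Call a block of length $\ell<m$ *safe* if it is good. Call a block of length $\ell\ge m$ safe if it is $2y$ with $y$ good. The rule $E$ fixes safe blocks wherever they occur. By Lemma 6 and $(*)$, for each $\ell\ge j$ there are at least four safe blocks, and at least as many as there are elements of $C_\ell$.

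Put $z=0^{\ell-1}$ if $\ell<m$, and $z=20^{\ell-2}$ otherwise. Then $E$ changes the unsafe block $z1$ to the safe block $z2$.

Suppose first that we want to replace one block $u\in C_\ell$ by $u'\ne u$ and fix the rest of the family. Choose a permutation for each length, sending $u$ to $z1$, $u'$ to $z2$, and all other members of the family to safe blocks. Make these permutations even, if necessary, by exchanging two safe blocks other than $z2$. Let $\pi$ be the resulting map from Lemma 5. Then $\pi^{-1}\circ E\circ\pi$ makes the replacement, and the resulting family is again small.

In general $C_\ell\ne\Delta^\ell$, so $h_\ell$ extends to a noninjective map of $\Delta^\ell$ to itself. Every noninjective map of a finite set to itself is a composition of maps that each move one element (Howie, 1966). Carry out these replacements in turn, for each length. □

### 6.4 Passing states between blocks

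**Definition 5.** A *tagging* assigns a tag $w_i$ from a finite set to each block $u_i$ of each long $x\in D$. A cascade $g$ *stores* the tagging if

1. $g$ is injective on the short strings of $D$, and
2. there is an injective code $\kappa$, defined on the pairs that occur, such that the $i$th block of $g(x)$ is $\kappa(u_i,w_i)$ for every long $x\in D$.

The identity stores the tagging with one tag. If there are at most $K$ tags, the blocks of length at least $j$ occurring in $g(D)$ form a small family. Lemma 8 then lets us replace $\kappa$ by any injective code that preserves block lengths. It also lets us reassign the short strings of length at least $j$ injectively.

**Lemma 9.** *Suppose a $k$-cascade stores a tagging with at most $K$ tags. Consider either $Q$ with all its permutations or a flip-flop. Assign a transformation to each pair $(u,w)$, fix an initial state $s_0$, and let $s_i$ be the state after the first $i$ pairs. Then appending a left $k$-cascade stores the tagging $(w_i,s_{i-1})$. The corresponding statement from right to left holds with a $k$-cascade.*

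*Proof.* In each case we recode the blocks and apply one OSL rule.

*Permutations.* Give the pairs $(u,w)$ with $|u|=\ell$ distinct names $y\in\Delta^{\ell-j-c}$. There are enough by $(*)$. Recode each pair as $0^jyr$, choosing $r\in\Delta^c$ by Lemma 7 so that the whole block induces the assigned permutation. Then apply the bijective left $k$-OSL rule
$$z_t=F\big(\mathtt{Suff}^j(s_0z_{<t}),x_t\big).$$

This rule enters block $i$ in state $s_{i-1}$, so its output there is determined by that state and the pair. Conversely, the first $j$ output letters spell $s_{i-1}$, because $0^j$ acts as the identity. Property 1 of Lemma 7 then recovers $y$, and hence the pair.

*Flip-flops.* Name the two states 2 and 3. Use the rule $z_t=z_{t-1}+x_t$, starting from $z_0=s_0$, with one exception: if this letter would complete $0^j1$ in the output, write 2 instead. This is a left $k$-OSL rule.

Let $\mathtt{diff}(z)$ be the input that yields $z$ by plain summation from 2. Give the pairs with $|u|=\ell$ distinct good names $y$ of length $\ell-k-3$, again using $(*)$. Let $y^+$ be $y$ with 1 added to every letter. Since $y$ is good, both $y$ and $y^+$ avoid $0^j1$. The codes and their outputs are as follows.

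| Transformation | Code | Output from 2 | Output from 3 |
|---|---|---|---|
| identity | $\mathtt{diff}(2y2^{j+3})$ | $2y2^{j+3}$ | $3y^+3^{j+3}$ |
| constant 2 | $\mathtt{diff}(2y2\,0^j1)\,0$ | $2y2\,0^j22$ | $3y^+3\,1^j22$ |
| constant 3 | $\mathtt{diff}(2y2\,0^j1)\,1$ | $2y2\,0^j23$ | $3y^+3\,1^j23$ |

The exception applies only after the displayed $0^j$. It cannot involve two blocks, since every output block begins with 2 or 3. In each case the last output letter is the correct next state. The output block also determines the entering state and $y$, as required.

It remains to protect the short strings. At least $B_\ell\ge A_\ell$ inputs of length $\ell$ never trigger the exception, and the rule is injective on them. When recoding, move the short strings of length at least $j$ into this set. Those shorter than $j$ already belong to it.

For the right-to-left statement, reverse the codes and use the mirror image of the OSL rule. The argument above did not depend on which block is the longest. □

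A subsequential function needs only bounded information from the right, which an ISL rule can supply.

**Lemma 10.** *Suppose a $k$-cascade stores a tagging with at most $K$ tags, and let $\beta$ assign a bit to each block. Appending a left $k$-cascade stores the tagging $(w_i,\beta(u_{i+1}))$, where the last block receives the bit 0.*

*Proof.* Recode $(u,w)$ as $0y1$ if $\beta(u)=1$, and as $3y1$ otherwise, using distinct names $y$. Apply the 2-ISL involution that exchanges 1 and 2 before 0. The last letter of a block becomes 2 iff the next block begins with 0. The other changes depend only on the block itself and can be undone, since the zeros stay in place. □

### 6.5 Theoretical results

We can now finish the proof of the characterization.

*Proof of Theorem 2, part 2.* Let $\mu:\Delta^*\to M(f)$ be the quotient morphism. Apply Theorem 1 to $M(f)$, and run the automata on $\mu(u_1),\mu(u_2),\dots$. We add their entering states to the tags, one automaton at a time. When an automaton's turn comes, its transformation at each block is determined by that block and its current tag.

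A flip-flop takes one application of Lemma 9. A simple group $G$ in the decomposition divides $S_N$, so it is a quotient of a subgroup $H$ of $\mathrm{Sym}(Q)$. Lift each element of $G$ to $H$, and apply Lemma 9 once for each of the $N$ initial states. The $N$ states entering a block determine the product of the preceding lifts, and hence the product in $G$.

The tag of block $i$ now determines $\mu(u_1\cdots u_{i-1})$. Repeat the construction from right to left with the opposite monoid, which has the same simple divisors. The tag then also determines $\mu(u_{i+1}u_{i+2}\cdots)$. Together with $u_i$, it determines the $i$th block of $f(x)$.

If $f$ is subsequential, omit the right-to-left stage. Take $d\ge1$ as in Remark 2 and require $m\ge d$. For each $r\in\Delta^d$, apply Lemma 10 to the bit "the block begins with $r$". Once again, $u_i$ and its tag determine the $i$th block of $f(x)$.

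In either construction, the number of tags is bounded in terms of $M(f)$, $N$ and (if used) $d$, independently of $m$. Choose $K$ to be this bound, and only then choose $m$ to satisfy $(*)$.

Lemma 8 now replaces every coded block by the required output block. It also gives the correct output on the short strings of length at least $j$, since these have remained distinct. On strings shorter than $j$, the cascade is a bijection. One more rule corrects their outputs, by Remark 1(4). □

The two parts combine into a single criterion. For a length-preserving $g:\mathtt{Avoid}(v)\to\Delta^*$, let $\bar g$ extend $g$ by sending every other string $x$ to $0^{|x|}$.

**Corollary 1.** *Let $0<|v|<k$. Then $g$ is the restriction of a $k$-cascade iff $M(\bar g)\in\mathbf V_N$. For regular $g$, this is decidable.*

*Proof.* Sufficiency is part 2 of Theorem 2. Conversely, suppose a cascade $h$ extends $g$. Then $\bar g$ is computed letter by letter by the product of $M(h)$ and the syntactic monoid of $\mathtt{Avoid}(v)$. The latter is aperiodic, so part 1 gives $M(\bar g)\in\mathbf V_N$.

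Given a monoid computing $\bar g$ letter by letter, the contexts in the definition of $\equiv$ can be replaced by monoid elements and single letters. So $M(\bar g)$ is computable, and its finitely many divisors can be checked. □

**Corollary 2.** *Let $\Sigma\subsetneq\Delta$ be nonempty. Every aperiodic length-preserving function $\Sigma^*\to\Delta^*$ is the restriction of a 2-cascade, and every regular one is the restriction of a $k$-cascade for some $k$. The $k$-cascades form a strict hierarchy.*

*Proof.* Extend the function to $\Delta^*$ by first mapping the other letters into $\Sigma$. Then apply Theorem 2, taking $v$ to be a letter outside $\Sigma$.

For strictness, take the permutation rule of Lemma 9 with window $k+1$. Every state in $\Delta^k$ is reachable, and the output on $0^k$ reveals the state. Its syntactic monoid therefore maps onto $S_{qN}$. The alternating group on $qN$ points is too large to divide $S_N$. □

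When the functions may change length, they can create a gap themselves. This gives the closure of the unrestricted ISL and OSL classes.

**Theorem 3.** *For $k\ge2$, a function $f:\Delta^*\to\Delta^*$ is a composition of $k$-ISL, left $k$-OSL and right $k$-OSL functions over $\Delta$ iff it is computed by a monoid in $\mathbf V_N$.*

*Proof.* Necessity follows from Lemmas 1 and 2. For sufficiency, let $(M,\mu,\varphi)$ compute $f$, with $M\in\mathbf V_N$. Choose $L>q$ to be at least three times the length of $f(\lambda)$ and of every value of $\varphi$.

Let $e$ write an initial cell $3\,0^{L-1}$, followed by a cell $3\,1^{a+1}0^{L-a-2}$ for each input letter $a$. This function is 1-ISL, and its outputs avoid the letter 2.

To *spell* a string in a cell, write $112$ for each 0 and $0a2$ for each $a\ne0$, and pad with 2s to length $L$. Let $f'$ map $e(x)$ to the string in which the cell for $x_i$ spells the output of $\varphi$ at $i$. Its initial cell spells $f(\lambda)$ if $x=\lambda$, and spells $\lambda$ otherwise.

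We can obtain a total such $f'$ from three letter-by-letter maps over auxiliary alphabets. The first uses a bounded window to put each $x_i$ at the start of its cell and blanks elsewhere, with a special first blank when $x=\lambda$. The second evaluates $\varphi$ using $M$, with blanks copied and treated as the identity. The third uses a bounded window to spell the results. Ill-formed windows are treated arbitrarily.

By Lemma 2, $M(f')\in\mathbf V_N$. Hence a $k$-cascade over $\Delta$ agrees with $f'$ on all strings $e(x)$. Finally, a 2-ISL function decodes the spelling. It writes $a$ on reading $a\ne0$ after 0, writes 0 on reading 1 after 1, and otherwise writes nothing. □

For length-preserving rules, the gap cannot simply be dropped.

**Theorem 4.** *Let $f$ send every string beginning with 0 to the all-zero string of the same length, and fix all other strings. Although $f$ is aperiodic and subsequential, it is not a $k$-cascade for any $k$.*

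*Proof.* We claim that every rule is either boundedly many-to-one or has $o(q^n)$ outputs of length $n$. This alternative is preserved by composition, and $f$ satisfies neither side of it.

For an OSL rule, the second case holds if some string of length $k$ occurs in no output. Otherwise each state in $\Delta^{k-1}$ writes different letters on different inputs. The output then determines all but $k-1$ input letters.

An ISL rule has a window of some radius $r$, by the proof of Lemma 1. Suppose two distinct strings have the same image and agree on their first $2r$ and last $2r$ letters. They are then interchangeable in every context. The lexicographically least preimage of any output avoids the larger of them, so the second case holds. If there are no such strings, each output has at most $q^{4r}$ preimages. □

## 7 Phonology

The gap required by Theorem 2 is supplied by ordinary allophony. In the analysis of Johore Malay nasal spreading by Chandlee et al. (2015), nasalized vowels belong to the output alphabet only. Over any inventory of at least five segments containing one such segment, Corollary 2 applies with $k=2$.

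Neutralization supplies a gap even when all inputs are permitted. Consider Kikongo nasal agreement (Rose and Walker, 2004), which Chandlee et al. cite as neither ISL nor OSL.

(1) /tu+nik+idi/ ↦ [tunikini] 'we ground'

Idealize this as the map $f$ that changes every d to n if a nasal precedes it at any distance. This map is aperiodic and subsequential. Let $R$ be the left 2-OSL rule that changes d to n immediately after an output n. Then $f=f\circ R$, and the outputs of $R$ avoid nd. By Theorem 2, $f$ is a left 3-cascade on all inputs, with no additional symbol.

The theorem applies just as readily to patterns that a restrictive theory is meant to exclude. Sour grapes spreading, in which a feature spreads only if no blocker follows anywhere in the word (see Heinz and Lai, 2013), is first-order. So is agreement between the first and last segments of a word. Given one allophone, both are computed by 2-cascades.

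The boundary that remains lies in an unexpected place. Consider the following map, for a prime $p$ and a language without underlying nasalized vowels.

(2) Nasalize a word-final vowel iff the number of nasal consonants in the word is divisible by $p$.

Its only simple group has order $p$, so it is computed by a 2-cascade iff $p\le q$. A language with 30 segments could count modulo 29 but not modulo 31.

The cascades constructed here are long and use rules that exchange segments. They are not proposed as analyses of any language. They show that a theory of ordered ISL and OSL rules needs some further restriction, on the number, form or interaction of its rules, to exclude these maps.

## 8 Future work

Three questions remain open. First, our construction needs at least five symbols, and we have not treated smaller alphabets. Second, Theorem 4 shows that length-preserving cascades on unrestricted inputs obey additional constraints, which we have not fully characterized. Third, the construction uses modular addition even when the target is aperiodic. It would be useful to know what can be computed when each rule must itself be aperiodic, and how many rules are needed for attested long-distance processes.

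## 9 Conclusion

We have characterized the closure of the $k$-ISL and $k$-OSL functions under composition over a fixed alphabet of $q\ge5$ symbols. It is determined by the simple groups dividing $S_{q^{k-1}}$. Given one short gap in the inputs, every length-preserving function meeting the corresponding condition can be computed without new symbols or longer intermediate forms. Strict Locality of the rules therefore limits how a grammar can count, but not how far its dependencies can reach.
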